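\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Leb}{Leb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title[Minimal Safety Staffing of a Two-Level Network]{The Minimal Safety Staffing of a Two-Level Markovian Network with Paced Admissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A call center with two levels is considered. First-level operators take calls from a saturated queue and pass each urgent call to one of $K$ pools of specialists, remaining blocked while that pool is full. Service times are exponential, the first level has a fixed proportion of spare capacity, and the class of a call is unknown before it is answered. The only control is the timing of the admissions. We determine the order of the smallest number of specialists, in excess of the offered load, with which $N$ calls per unit of time can be handled while each pool causes blocking during a fraction of time at most $\eps$, for fixed $0<\eps<1/K$. For $K\geq2$ this order is $N^{(3K-4)/(6K-7)}$ when the urgent classes have pairwise distinct first-level service rates, hence $N^{2/5}$ for two pools. It is $\sqrt N$ when two of these rates coincide. The lower bounds hold for all non-anticipating policies. For $K\geq 2$ and distinct rates we also find, for each attainable exponent below $1/2$, the least order of the mean number of blocked calls, which is always larger than $\sqrt N$. The proofs use martingale estimates in short random windows and a feedback policy with several time scales.
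\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
B{\oe}uf and Robert~\cite{BR} have studied a model of the emergency call center shared by the police and the fire brigade of Paris. Calls are first screened by general operators. An urgent call is then handed to a specialist, and its first operator is blocked until a specialist is free. Specialists are expensive, and the design question raised in~\cite{BR} is how few of them suffice to make blocking unlikely. The answer given there is at the fluid scale. It concerns one pool of specialists and first-level operators who take a new call as soon as they can.

This paper asks how far that answer can be improved by \emph{any} rule for taking calls. It also restores a feature of the real center: there are several kinds of specialists, and they are not interchangeable. One cannot choose the class of the next call, so the demands on the pools fluctuate relative to one another. This suggests that a square-root safety margin cannot be avoided. We show that it can be avoided, and we find the exact order of the best margin.

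\subsection*{The Network and the Design Problem}
An infinite queue contains jobs with i.i.d.\ classes. A job is non-urgent (class $0$ in our numbering) with probability $p_0\geq0$. It is urgent of class $k\in\{1,\dots,K\}$ with probability $p_k>0$.
\begin{enumerate}
\item Level 1 has $C_0$ servers. A \emph{policy} decides when a free server admits the next job, without knowing its class. A class $k$ job then receives an exponential service with rate $\mu_k$, after which it leaves if $k=0$.
\item Level 2 consists of $K$ pools. Pool $k$ has $C_k$ exponential servers with rate $\nu_k$ and serves class $k$ only. An urgent job which completes level 1 enters its pool as soon as a server is free there. Until then it is \emph{blocked} and keeps its first-level server.
\end{enumerate}
The target throughput is a large integer $N$, and $C_0=\lceil\kappa N\rceil$ for a fixed
\begin{equation}\label{kappa}
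\kappa>\bar s:=\sum_{k=0}^K p_k/\mu_k .
\end{equation}
A \emph{design} is a choice of $C_1,\dots,C_K$ and of a policy. It is \emph{feasible} if its long-run throughput is at least $N$ and if, for each $k$, blocked jobs of class $k$ are present during a fraction of time at most $\eps$. Its \emph{margin} is
\[
\Delta=\sum_{k=1}^K\left(C_k-\frac{p_kN}{\nu_k}\right),
\]
and $B$ is its mean number of blocked jobs. The least margin of a feasible design is denoted by $\Delta^*(N)$. Throughout, $\eps$ is fixed with $0<\eps<1/K$.

\subsection*{Literature}
\subsubsection*{Two-Level Call Centers}
The model of~\cite{BR} is the case $K=1$ with immediate admission. Blocking disappears there when $C_1/C_0$ has a limit above $p_1/(\nu_1\bar s)$, and it affects a positive fraction of level 1 when the limit is below this value. This identifies the offered load $p_1N/\nu_1$ as the leading term of the staffing level. The Petri net models of Allamigeon et al.~\cite{ABG,ABoG} cover richer architectures, also at first order.

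\subsubsection*{Safety Staffing}
If jobs are admitted as a Poisson stream, the pools behave as independent $M/M/C$ queues and need a margin of order $\sqrt N$, see Halfin and Whitt~\cite{HW}. Hmedi et al.~\cite{HAP} study square-root margins in parallel server networks. Smaller margins are known to be possible with additional flexibility. Atar et al.~\cite{AMS} use servers able to handle several classes. Pang and Perry~\cite{PP} use a second kind of work which idle servers can start immediately. Neither is available here.

\subsubsection*{Control through a Random Delay}
Pang and Stolyar~\cite{PS} analyze the feedback control of a supply which arrives after exponential delays. The work closest to ours is that of Stolyar and Wang~\cite{SW}. For a single-item inventory with exponential lead times and demand rate $N$, they show that a strong feedback brings the mean absolute inventory down to $o(\sqrt N)$. The idea that an exponential delay lets one beat the square root is theirs, and it is the mechanism of our case $K=1$, which is included for completeness. For $K\geq2$ one input has to regulate several outputs, and the analogue of their conclusion fails: $\Delta+B$ is at least of order $\sqrt N$ for all feasible designs (Corollary~\ref{cor}).

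\subsection*{Contributions}
Define
\[
\gamma_1=\frac13,\qquad \gamma_K=\frac{3K-4}{6K-7}\quad\text{for }K\geq2,
\]
so that $\gamma_2=2/5$, $\gamma_3=5/11$ and $\gamma_4=8/17$. For the model above, Theorem~\ref{th1} states that
\[
\Delta^*(N)\asymp
\begin{cases}
N^{\gamma_K}&\text{if }\mu_1,\dots,\mu_K\text{ are pairwise distinct},\\
\sqrt N&\text{otherwise}.
\end{cases}
\]
Here $\asymp$ means that, for large $N$, the ratio stays between two positive constants which depend on $\eps$ and on the parameters. The lower bounds hold for any size of the first level, and for policies that see the class of a job from the instant it is admitted. They apply in particular to the rule of~\cite{BR}. The policy attaining the upper bounds only observes idle servers and blocked jobs.

The saving has a price. For $K\geq2$, distinct rates and $\gamma_K\leq\gamma<1/2$, Theorem~\ref{th2} shows that the least mean number of blocked jobs compatible with a margin $O(N^\gamma)$ is of order
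\[
N^{K-1-(2K-3)\gamma}.
\]
With two pools, the optimal margin $N^{2/5}$ thus forces $N^{3/5}$ blocked jobs on average. A constraint on the blocking probability alone does not detect this. Our constants are not optimized and our policy has a long start-up phase. Its role is to show that the lower bounds are sharp.

\subsubsection*{A Heuristic Picture}
Let $x_k$ be the number of blocked class $k$ jobs minus the number of idle servers of pool $k$, divided by $p_k$. During a short time $T$, noise moves the vector $x$ by $\sigma=\sqrt{NT}$. A change of order $N$ in the admission rate moves it by $NT^2$, essentially in the direction $\mu=(\mu_1,\dots,\mu_K)$. For one pool, the balance $NT^2=\sigma$ gives $\sigma=N^{1/3}$.

For two pools, such a displacement leaves $x_1/\mu_1-x_2/\mu_2$ unchanged. However, the drift of this quantity contains the term $x_2-x_1$. An excursion of height $m$ and duration $T$ in the direction $\mu$ therefore shifts it by $(\mu_2-\mu_1)mT$. An excursion on the positive side leaves no specialist idle, and it is allowed if it takes a small fraction of the time. With $m=NT^2$, the balance $mT=\sigma$ gives $\sigma=N^{2/5}$.

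For $K$ pools, the last direction is reached after $K-1$ integrations, so one needs $mT^{K-1}=\sigma$. Taking $m=NT^2$ would give the exponent $K/(2K+1)$, which is wrong for $K\geq3$. The excursions all have the same sign, so their mean effect must be offset by a drift of order $m$. Between excursions this drift moves the state by $\sigma$ in time $\tau=\sigma/m$. Excursions must then be repeated with period $\tau$, and this forces $m\leq N\tau^2$. These relations give $\sigma\geq N^{\gamma_K}$.

\subsubsection*{Mathematical Aspects}
Feasibility gives no bound on the size of the excursions, so the lower bound has to rely on the instants without blocking. We sample four such instants, and show that a small margin would force a martingale to take nearly aligned values at three of them. For the upper bound, the corrections must be truncated so that the excursions stay positive. The accumulated imbalance between the classes must also be confined, on a much longer time scale.

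Section~\ref{sec:model} gives the evolution equations. Section~\ref{sec:aux} studies three auxiliary objects: the process in a random window, the system without noise, and the system with an unlimited first level. The theorems are proved in Section~\ref{sec:main}.

\section{The Stochastic Model}\label{sec:model}

\subsection*{Notations}
Vectors are indexed by $1,\dots,K$, $|\cdot|$ is the maximum norm and $\one=(1,\dots,1)$. Products, powers, inequalities and the parts $v^\pm$ are taken coordinatewise. We write $\osc v=\max_kv_k-\min_kv_k$. The letter $c$ denotes constants independent of $N$. We write $O_P(a_N)$ for a random variable whose ratio to $a_N$ is tight, and $o_P(a_N)$ if this ratio tends to $0$ in probability. A quantity is \emph{negligible} if it is $O(N^{-a})$ for every $a$, and an event is negligible if its probability is.

\subsection*{State and Policies}
The system starts empty. Let $A(t)$ be the number of admissions up to time $t$. For $1\leq k\leq K$, let $A_k$, $F_k$ and $D_k$ count the admissions, the first-level completions and the departures of class $k$. Then
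\begin{itemize}
\item $Y_k=A_k-F_k$ is the number of class $k$ jobs in service at level 1;
\item $X_k=F_k-D_k-C_k$ is such that $X_k^+$ jobs of class $k$ are blocked and $X_k^-$ servers of pool $k$ are idle.
\end{itemize}
A policy may use the whole past, may be randomized, and may admit several jobs at once. The class of the $n$th job is independent of the first $n$ admission instants and of the previous classes. The processes $F_k$ and $D_k$ have no common jumps, and their intensities are $\mu_kY_k$ and $\nu_k(C_k-X_k^-)$.

With $\av(f)=\limsup_{H\to\infty}H^{-1}\int_0^H\E f(t)\diff t$, set
\[
\theta=\liminf_{H\to\infty}\frac{\E A(H)}{H},\qquad
\beta_k=\av\left(\ind{\{X_k>0\}}\right),\qquad B=\av\Big(\sum_kX_k^+\Big).
\]
Feasibility means that $\theta\geq N$ and $\max_k\beta_k\leq\eps$. Since $\E A_k=p_k\E A$ and $0\leq A_k-D_k\leq C_0+C_k$, one has
\begin{equation}\label{flow}
p_k\theta=\nu_k\left(C_k-\av(X_k^-)\right).
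\end{equation}
A feasible design thus satisfies $0\leq\av(X_k^-)\leq C_k-p_kN/\nu_k$.

Blocked jobs of class $k$ are released at rate $\nu_kC_k\ind{\{X_k>0\}}$. When the averages converge, the proportion of class $k$ jobs that get blocked in a feasible design is therefore $\beta_k(1+O(\Delta/N))$. So $\beta_k$ is also, asymptotically, the blocking probability of a call.

\subsection*{Evolution Equations}
Define
\[
x_k=\frac{X_k}{p_k},\qquad y_k=\frac{Y_k}{p_k}-\frac N{\mu_k},\qquad
\delta_k=\frac{\nu_kC_k}{p_k}-N,
\]
together with $w=x+y$, $e=\nu x^--\delta$ and $U(t)=A(t)-Nt$. Denote by $\widetilde F_k$ and $\widetilde D_k$ the compensated counting processes, and let
\[
p_kM_k=\widetilde F_k-\widetilde D_k,\qquad p_kM'_k=A_k-p_kA-\widetilde F_k .
\]
Then
\begin{align}
\diff x&=(\mu y+e)\diff t+\diff M,\label{eqx}\\
\diff y&=\one\diff U-\mu y\diff t+\diff M',\label{eqy}\\
\diff w&=\one\diff U+e\diff t+\diff(M+M').\label{eqw}
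\end{align}
Call \emph{transition} an admission or a jump of some $F_k$ or $D_k$. By Doob's inequality, applied to $A_k-p_kA$ as a martingale in the index of the jobs,
\begin{equation}\label{doob}
\E\sup_{[s,t]}\left(|M-M(s)|^2+|M'-M'(s)|^2\right)\leq c\,\E\,\#\{\text{transitions in }(s,t]\}.
\end{equation}

\subsection*{Classical Tools}
Three facts will be used besides Donsker's theorem.
\begin{itemize}
\item[(T1)] Counting processes with unit jumps, no common jumps and continuous unbounded compensators are independent unit Poisson processes evaluated at these compensators. See Meyer~\cite{Meyer}.
\item[(T2)] A martingale starting at $0$, with jumps bounded by $a$ and predictable quadratic variation at most $v$, ever exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2v+2az))$. See van de Geer~\cite{vdG}.
\item[(T3)] Consider an initially empty infinite-server queue with Poisson input of rate $O(N)$ and load at most $aN$. If $a'>a$, the event that it exceeds $a'N$ within a time polynomial in $N$ is negligible. Indeed, the mean number of arrivals causing this is bounded by a polynomial times a Poisson tail.
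\end{itemize}

The section ends with the coordinates used for the lower bound.

\begin{proposition}\label{triang}
If $\mu_1,\dots,\mu_K$ are distinct, there are unique expansions
\[
x=\sum_{j=1}^KV_j\,\mu(-\mu)^{j-1},\qquad w=\sum_{j=1}^K\omega_j(-\mu)^{j-1}.
\]
Write $V_j=\ell_j(x)$ and $V_0=0$. For some constants $a_1,\dots,a_K$,
\begin{equation}\label{eqV}
\diff V_j=\left(V_{j-1}+\omega_j+a_jV_K+\ell_j(e)\right)\diff t+\diff\ell_j(M).
\end{equation}
For $j\geq2$, $\omega_j$ is a linear form of $w$ which vanishes on $\one$.
\end{proposition}
\begin{proof}
Both families are bases, by Vandermonde's determinant. Define the $a_j$ by $(-\mu)^K=\sum_ja_j(-\mu)^{j-1}$, and expand $\mu y=\mu w-\mu x$ in~\eqref{eqx}. The last assertion holds because $(-\mu)^0=\one$.
\end{proof}

\section{Analysis of Auxiliary Processes}\label{sec:aux}

\subsection{The Process in a Random Window}\label{sec:window}
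Consider feasible designs indexed by a sequence of values of $N$ tending to infinity. The sizes $C_0$ may be arbitrary. Let $0<\tau\leq T\leq1$ depend on $N$, with
\begin{equation}\label{window}
T\to0,\qquad \Delta+1=o(\sigma),\qquad\text{where }\sigma=\sqrt{NT}.
\end{equation}
Take $t_0$ uniform on $[0,H]$ and $\xi_1,\xi_2,\xi_3$ uniform on $[0,1]$, independent of each other and of the system. Put
\[
t_1=t_0+T\min(\xi_1,\xi_2),\qquad t_2=t_0+T\max(\xi_1,\xi_2),\qquad t_3=t_0+\tau\xi_3 .
\]
Let $\mathcal E$ be the event that no job is blocked at any of $t_0,\dots,t_3$, and let $\eta_0=(1-K\eps)/5$.

\begin{proposition}\label{propwin}
One can choose $H=H_N$ so that $\P(\mathcal E)\geq\eta_0^4$, so that $\ind{\mathcal E}|x(t_i)|=o_P(\sigma)$ for $0\leq i\leq3$, and so that the following holds for $h\in\{\tau,T\}$. On $[t_0,t_0+h]$,
\begin{equation}\label{winest}
\begin{gathered}
\sup|y-y(t_0)|=O_P(Nh),\\
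\sup\left(|M-M(t_0)|+|M'-M'(t_0)|\right)=O_P\big(\sqrt{Nh}\big),\\
\int\left(|x^-|+|e|\right)=o_P(\sigma h),\qquad \int|x^+|=O_P((B+1)h).
\end{gathered}
\end{equation}
\end{proposition}
\begin{proof}
Let $\mathcal G$ be the set of instants without blocked jobs. Recall that $\E D_k(t)\leq\nu_kC_kt$, that $C_k=O(N)$, and that $A_k-D_k$ is bounded in time. By feasibility, we can take $H\geq2$ so large that
\begin{itemize}
\item the mean number of transitions in $[0,H+1]$ is at most $cNH$;
\item the integrals over $[0,H+1]$ of $\E\sum_kX_k^-$ and $\E\sum_kX_k^+$ are at most $(\Delta+1)H$ and $(B+1)H$;
\item $\P(t_0\in\mathcal G)\geq4\eta_0$.
\end{itemize}
Averaging over $t_0$, the mean number of transitions in $(t_0,t_0+h]$ is $O(Nh)$. For $s\in[0,1]$ one has $\E|x^-(t_0+s)|=O(\Delta+1)$ and $\E|x^+(t_0+s)|=O(B+1)$. With~\eqref{doob} and $|\delta|=O(\Delta)$, this gives~\eqref{winest}. It also gives the bound on $x(t_i)$, which equals $-x^-(t_i)$ on $\mathcal E$.

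Let $\mathcal G_h$ be the set of $t\in\mathcal G\cap[0,H]$ such that $\Leb(\mathcal G\cap[t,t+h])<\eta_0h$. Its intersection with an interval of length $h$ has measure at most $\eta_0h$, as one sees by letting $t$ approach the infimum of this intersection. Hence $\Leb(\mathcal G_h)\leq\eta_0(H+1)\leq3\eta_0H/2$. It follows that $t_0\in\mathcal G\setminus(\mathcal G_T\cup\mathcal G_\tau)$ with probability at least $\eta_0$. Given the trajectory and such a $t_0$, the three other instants belong to $\mathcal G$ with probability at least $\eta_0^3$.
\end{proof}

The defect of alignment of a function $f$ at $t_0,t_1,t_2$ is
\[
\Gamma f=f(t_1)-\frac{t_2-t_1}{t_2-t_0}f(t_0)-\frac{t_1-t_0}{t_2-t_0}f(t_2).
\]
It vanishes for affine functions, and $|\Gamma f|\leq2\max_{i\leq2}|f(t_i)|$. The next result shows that no policy can align the noise.

\begin{proposition}\label{propnoise}
If $\ell$ is a nonzero linear form on $\R^K$, then $\ind{\mathcal E}\,\Gamma\ell(M)/\sigma$ does not converge to $0$ in probability.
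\end{proposition}
\begin{proof}
Condition on $(t_0,\xi_1,\xi_2,\xi_3)$. Apply (T1) to the increments of the $F_k$ and $D_k$ after $t_0$, continued by independent Poisson processes after $t_0+T$. On $[t_0,t_0+T]$ this gives
\[
p_k\left(M_k(t)-M_k(t_0)\right)=\mathcal N_k(\Lambda_k(t))-\mathcal N'_k(\Lambda'_k(t)).
\]
Here the $\mathcal N_k,\mathcal N'_k$ are independent centered unit Poisson processes, independent of the $\xi_i$, and
\[
\Lambda_k(t)=\int_{t_0}^t\mu_kY_k,\qquad \Lambda'_k(t)=p_k\int_{t_0}^t(N-e_k).
\]
Let $s_i=(t_i-t_0)/T$ for $i=1,2$. By~\eqref{winest}, $\Lambda'_k(t_i)=\sigma^2(p_ks_i+o_P(1))$. On $\mathcal E$, Equation~\eqref{eqx} gives
\[
\Lambda_k(t_i)-\Lambda'_k(t_i)=p_k\left(x_k(t_i)-x_k(t_0)-M_k(t_i)+M_k(t_0)\right)=O_P(\sigma).
\]
Since $\sigma\to\infty$, the same expansion holds on $\mathcal E$ for $\Lambda_k(t_i)$.

By Donsker's theorem, the processes $\mathcal N_k(\sigma^2\cdot)/\sigma$ and $\mathcal N'_k(\sigma^2\cdot)/\sigma$ converge to independent Brownian motions. In particular they are asymptotically equicontinuous. On $\mathcal E$ we thus have $\Gamma\ell(M)/\sigma=\Theta_N+o_P(1)$, where $\Theta_N$ is obtained by replacing both clocks at $t_i$ by $\sigma^2p_ks_i$.

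The variables $\Theta_N$ converge in distribution to some $\Theta$. Given $s_1,s_2$, it is Gaussian with variance a positive multiple of $s_1(s_2-s_1)/s_2$, so $\P(\Theta=0)=0$. If the proposition were false, then for all $a>0$
\[
\eta_0^4\leq\limsup\P(|\Theta_N|\leq a)\leq\P(|\Theta|\leq a),
\]
which is impossible.
\end{proof}

\subsection{A System without Noise}\label{sec:det}
In the rest of this section the rates $\mu_1,\dots,\mu_K$ are distinct and $\gamma\in[\gamma_K,1/2)$ is fixed. Set $\eta=\eps/4$, and choose $\rho\in(0,1)$ with $(1+\rho)\bar s<\kappa$. For constants $c_*$ and $c_1$ to be chosen, the scales are now
\begin{equation}\label{scales}
T=\frac1{\lfloor N^{1-2\gamma}/c_*\rfloor},\quad \sigma=\sqrt{NT},\quad S=\frac\sigma T=\frac N\sigma,\quad
m=\begin{cases}c_1\sigma T^{1-K}&\text{if }K\geq2,\\0&\text{if }K=1.\end{cases}
\end{equation}
Thus $\sigma\asymp N^\gamma$. For $K\geq2$, $m\asymp N^{K-1-(2K-3)\gamma}$, and this exponent is at most $(4K-5)/(6K-7)<2/3$.

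If the admission rate is $N+u(t)$, the displacement of $x$ caused by $u$ is
\begin{equation}\label{phi}
\phi(t)=\int_0^t\mu\bar y,\qquad\text{where }\bar y'=u\one-\mu\bar y,\quad\bar y(0)=0.
\end{equation}
We describe the pairs $(u,\phi)$ by one scalar function $\psi$. This is the standard flat parametrization of control theory, see Fliess et al.~\cite{FLMR}. With $\partial=\diff/\diff t$, define
\[
\mathcal U\psi=\partial\prod_{j=1}^K(\partial+\mu_j)\psi,\qquad
(\Phi\psi)_k=\mu_k\prod_{j\neq k}(\partial+\mu_j)\psi .
\]
If $\psi$ is smooth and vanishes near $0$, then $u=\mathcal U\psi$ gives $\phi=\Phi\psi$, because $(\partial+\mu_k)\partial(\Phi\psi)_k=\mu_k\,\mathcal U\psi$.

The polynomials $\prod_{j\neq k}(s+\mu_j)$ are linearly independent. Hence $\Phi\psi$ is the image of $(\psi,\psi',\dots,\psi^{(K-1)})$ by an invertible matrix. Its first column is a multiple of $\one$, and its last column is $\mu$.

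The next proposition describes one control cycle. Starting from the point $m\mu$, the cycle produces a prescribed displacement $d$. Up to $O(\sigma)$, the trajectory stays nonnegative and spends most of its time at the origin.

\begin{proposition}\label{propcycle}
There is a constant $c_0$, depending only on $\mu$, with the following property. For each $R>0$ one can choose $c_1$, $c_2$, $c_*$ and, for large $N$, a set $\mathcal X\subset[0,T]$ of measure at most $2\eta T$, such that the following holds.

Let $P$ be a polynomial of degree less than $K$ with $\osc\Phi P(0)\leq3S$, and let $|d|\leq R\sigma$. There is a smooth function $\psi$ on $[0,T]$, affine in $(P,d)$, equal to $P$ near $0$ and to a polynomial of degree less than $K$ near $T$, such that
\begin{enumerate}
\item[(a)] $|\mathcal U\psi|\leq\rho N$;
\item[(b)] $|\Phi\psi(T)-\Phi\psi(0)-d|\leq c_0\sigma$;
\item[(c)] $|m\mu+\Phi\psi(t)-\Phi\psi(0)-g(t)|\leq c_2\sigma$ on $[0,T]$, for a function $g$ with $0\leq g\leq c_2m\one$ which vanishes outside $\mathcal X$.
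\end{enumerate}
\end{proposition}
\begin{proof}
We take $\psi=P+\psi_1+\psi_2$ and examine the three terms.

\emph{The polynomial.} A multiple of $\one$ in $\Phi P(0)$ only affects $P(0)$. So all the derivatives of $P$ of positive order are at most $cS$ on $[0,T]$, with $c$ depending only on $\mu$. Therefore
\[
|\Phi P(t)-\Phi P(0)|\leq cST=c\sigma,\qquad |\mathcal UP|\leq cS=o(N).
\]

\emph{The correction.} Let $Q$ be the polynomial of degree less than $K$ with $\Phi Q(0)=d$. Let $\chi$ be a smooth function equal to $0$ near $0$ and to $1$ on $[\eta,1]$. Set $\psi_1(t)=\chi(t/T)Q(t)$. As $Q$ and its derivatives are $O(R\sigma)$,
\[
|\Phi\psi_1|\leq cR\sigma T^{1-K},\qquad|\mathcal U\psi_1|\leq cR\sigma T^{-K-1},
\]
and $\Phi\psi_1=d+O(R\sigma T)$ on $[\eta T,T]$. If $K=1$, take $\psi_2=0$, $g=0$ and $\mathcal X=\emptyset$. If $K\geq2$, choose $c_1$ so that $|\Phi\psi_1|\leq m\min_k\mu_k$, and define $\psi_2$ as follows.

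\emph{The fast excursions.} Let $a=\eta/(2K+6)$, and let $\varphi$ be a smooth probability density supported in $[-a,a]$. Gauss quadrature provides a positive measure $q$, carried by $K$ points of $[2a,1-2a]$, which agrees with Lebesgue measure on this interval for polynomials of degree less than $K$. Put
\[
f=1+\varphi*\left(q-\Leb|_{[2a,1-2a]}\right).
\]
Then $f\geq0$, and $f$ vanishes on $[0,1]$ outside a set of measure at most $\eta$. Moreover $f-1$ has compact support in $(0,1)$ and is orthogonal to the polynomials of degree less than $K$. Hence $f-1=\vartheta^{(K-1)}$ for a smooth $\vartheta$ with compact support in $(0,1)$. Extend $f$ and $\vartheta$ with period $1$.

Let $\tau=(1-\eta)T^{K-1}$. The interval $[\eta T,T]$ consists of $T^{2-K}$ intervals of length $\tau$, and this number is an integer. Set $\psi_2=0$ before $\eta T$ and
\[
\psi_2(t)=m\tau^{K-1}\vartheta\left(\frac{t-\eta T}{\tau}\right)\quad\text{on }[\eta T,T].
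\]
On the latter interval, since the last column of the matrix of $\Phi$ is $\mu$,
\[
m\mu+\Phi\psi_2(t)=m\mu f\left(\frac{t-\eta T}{\tau}\right)+O(m\tau),\qquad|\mathcal U\psi_2|\leq cm\tau^{-2}.
\]
Note that $m\tau\leq c_1\sigma$. Take $g=m\mu+\Phi\psi_1$ on $[0,\eta T)$, and $g(t)=m\mu f((t-\eta T)/\tau)$ afterwards. Let $\mathcal X$ consist of $[0,\eta T)$ and of the later instants at which $g\neq0$.

\emph{Conclusion.} These estimates give (c). They also give (b), because $\psi_2$ vanishes near $T$ and $RT\to0$. Finally
\[
|\mathcal U\psi|\leq o(N)+c\sigma T^{-\alpha},
\]
with $\alpha=2$ for $K=1$ and $\alpha=3K-3\geq K+1$ for $K\geq2$. The constant $c$ does not depend on $c_*$. In both cases $(2\alpha-1)(1-2\gamma_K)=1$, so that
\[
\sigma T^{-\alpha}/N=\left(NT^{2\alpha-1}\right)^{-1/2}\leq c_*^{1/2-\alpha}.
\]
Property (a) follows by taking $c_*$ large.
\end{proof}

\subsection{A System with an Unlimited First Level}\label{sec:unl}
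Here $C_0=\infty$ and $C_k=\lceil p_kN/\nu_k\rceil$, so that $0\leq\delta_k\leq c$. For a constant $b$ to be chosen, define the state $X^\circ$ by
\[
X^\circ_k=\lfloor p_k(m\mu_k-b\sigma)\rfloor .
\]

\begin{proposition}\label{propfeed}
Let $H=N^{K+5}$. For suitable constants $b$, $c_1$, $c_*$, there is an admission intensity, at most $(1+\rho)N$ and depending only on the past of $X$, with the following properties. Uniformly over the initial states with $X(0)=X^\circ$ and $|y(0)|\leq\sqrt N\log N$,
\begin{gather*}
\frac1H\int_0^H\P(X_k(t)>0)\diff t\leq3\eta+o(1),\\
\frac1H\int_0^H\E|X^-|=O(\sigma),\qquad\frac1H\int_0^H\E\left(\ind{\Omega}|X^+|\right)=O(m+\sigma).
\end{gather*}
Here $\Omega$ is an event with negligible complement, on which $\sup_{[0,H]}|X^+|\leq N^{4/5}$.
\end{proposition}
\begin{proof}
\emph{Step 1. Decomposition.}
Let the intensity be $N+u$ with $|u|\leq\rho N$. Define $\bar y$ and $\phi$ by~\eqref{phi}, and set
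\[
W=x-x(0)-\phi,\qquad\overline W=\max_kW_k,\qquad G=\overline W\one-W .
\]
The controller can compute these processes. Let $M''=M'+\one(U-\int u)$ and $\mathcal M=M+M''$; they are martingales. By~\eqref{eqy}, $r=y-\bar y$ satisfies $\diff r=-\mu r\diff t+\diff M''$. Equation~\eqref{eqx} then gives two expressions for $W$,
\begin{equation}\label{eqW}
W(t)=\int_0^t(\mu r+e)+M(t)=\int_0^te+\mathcal M(t)+r(0)-r(t).
\end{equation}
Since $e=\nu x^--\delta$, idleness in pool $k$ raises $W_k$. We will use it to keep the gaps $G_k$ below $2S$.

\emph{Step 2. The policy.}
Let $L=\log^5N$. At time $nT$ compute
\[
q_n=LT\left(G(nT)-S\one\right)^+,\qquad z_n=x(nT)-m\mu+b\sigma\one+q_n .
\]
Thus $q_n$ is an extra idleness asked of the lagging pools, and $z_n$ is the tracking error. Let $d_n$ be $-z_n$ with each coordinate truncated to $[-R\sigma,R\sigma]$. Then $|z_n+d_n|=(|z_n|-R\sigma)^+$.

The function $\psi$ is built cycle by cycle, starting from the zero polynomial. Just before $nT$ it equals a polynomial $P_n(t-nT)$, with $\Phi P_n(0)=\phi(nT)$. If $\osc\phi(nT)\leq3S$, extend $\psi$ to $[nT,(n+1)T]$ by Proposition~\ref{propcycle} with the data $(P_n,d_n)$, and use $u=\mathcal U\psi$. Otherwise give up, and use $u=0$ until time $H$. We write $g(t)$ for the function in (c) of the current cycle.

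\emph{Step 3. The noise and the constants.}
Stop the martingales when some $Y_k$ exceeds $4N/\mu_k$. By (T3), this happens before $H$ with negligible probability. The stopped martingales have bounded jumps, and their predictable quadratic variations grow at rate $O(N)$. Let
\[
\zeta_n=\sup_{[nT,(n+1)T]}|M-M(nT)|.
\]
By (T2), the conditional mean of $\exp(\zeta_n/\sigma)$ given the past at $nT$ is at most a constant $c_3\geq1$, which depends only on the parameters of the model.

Take $R=c_0+1+\log(2c_3)$. Take then $c_1,c_2,c_*$ from Proposition~\ref{propcycle}, and $b=c_2+1+2R/\eta$. Define $Z_0=\sigma$ and
\[
Z_{n+1}=(Z_n-R\sigma)^++(c_0+1)\sigma+\zeta_n .
\]
The choice of $R$ gives
\[
\E\exp(Z_{n+1}/\sigma)\leq\tfrac12\exp(R)+\tfrac12\E\exp(Z_n/\sigma).
\]
By induction, Jensen's inequality and the bound $\zeta_n\leq Z_{n+1}$,
\begin{equation}\label{Zmom}
\E\exp(Z_n/\sigma)\leq\exp(R),\qquad\E(Z_n+\zeta_n)\leq2R\sigma .
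\end{equation}

Put $h_0=1/(T\log^4N)$. Let $\Omega$ be the event that, up to time $H$, the stopping does not occur and
\[
Z_n\leq\sigma\log^2N,\qquad|r|\leq2\sqrt N\log N,\qquad
\sup_{|t-s|\leq h_0}|\mathcal M(t)-\mathcal M(s)|\leq\frac S{\log N}.
\]
Its complement is negligible, by union bounds with polynomially many terms. For $Z_n$, use~\eqref{Zmom}. For $r$ on $[i,i+1]$, apply (T2) to $\int_0^t\exp(-\mu(i+1-s))\diff M''(s)$. For $\mathcal M$, use (T2) and $\sqrt{Nh_0}=S/\log^2N$. Note that $|r|=o(S)$ and $T|r|=o(\sigma)$ on $\Omega$, since $T$ decays as a power of $N$.

Steps 4 and 5 are pathwise, on $\Omega$, for $N$ large. Let $t^*$ be the minimum of $H$ and of the first time at which $|G|\geq2S$.

\emph{Step 4. Tracking.}
We show by induction that, for $nT<t^*$, the policy does not give up, $|z_n|\leq Z_n$, and throughout the $n$th cycle
\begin{equation}\label{track}
|x(t)+b\sigma\one+q_n-g(t)|\leq Z_n+\zeta_n+(c_2+1)\sigma .
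\end{equation}
Initially $q_0=0$ and $z_0=O(1)$. Suppose that $|z_n|\leq Z_n$. As $|G(nT)|<2S$, we have $|q_n|\leq L\sigma$. The identity $\phi(nT)=z_n-z_0-q_n-W(nT)$ gives
\[
\osc\phi(nT)\leq2S+O(L\sigma)\leq3S,
\]
so the cycle is carried out. During it, by~\eqref{eqW},
\begin{align*}
x(t)&=z_n-b\sigma\one-q_n+\big(m\mu+\phi(t)-\phi(nT)\big)+W(t)-W(nT),\\
W(t)-W(nT)&=M(t)-M(nT)+\int_{nT}^t\nu x^-+o(\sigma).
\end{align*}
The integral and $g$ are nonnegative, so (c) implies $|x^-(t)|=O(L\sigma)$. The integral is therefore $O(LT\sigma)=o(\sigma)$. Hence $|W(t)-W(nT)|\leq\zeta_n+o(\sigma)$, and~\eqref{track} follows.

In particular $G$ varies by $O(\sigma\log^2N)=o(S)$ during the cycle, and $q_{n+1}-q_n=o(\sigma)$. By (b),
\[
|z_{n+1}|\leq|z_n+d_n|+c_0\sigma+\zeta_n+o(\sigma)\leq Z_{n+1}.
\]
This completes the induction.

For $t$ in the $n$th cycle let $I(t)=Z_n+\zeta_n+(b+c_2+1)\sigma$. Relation~\eqref{track} and the definition of $q_n$ give, for $t\leq t^*$,
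\begin{align}
G_k(t)\leq S/2&\ \Longrightarrow\ x_k^-(t)\leq I(t),\label{lead}\\
G_k(t)\geq3S/2\text{ and }g(t)=0&\ \Longrightarrow\ x_k^-(t)\geq L\sigma/4.\label{lag}
\end{align}

\emph{Step 5. Confinement of the gaps.}
We claim that, if $s<t\leq t^*$ and $\overline W(t)\geq\overline W(s)+S/8$, then
\begin{equation}\label{growth}
|\nu|\int_s^tI+2\sup_{[s,t]}|\mathcal M-\mathcal M(s)|\geq S/9 .
\end{equation}
We may assume that $t$ is the first such time after $s$. Let $k$ attain the maximum at $t$, and let $s'$ be the supremum of the times in $[s,t]$ at which $W_k\leq\overline W(s)$. Jumps are bounded, so $W_k(t)-W_k(s')\geq S/8-O(1)$. On $(s',t)$ one has $G_k\leq S/8$. The claim now follows from~\eqref{lead} and the second expression in~\eqref{eqW}.

Suppose that $t^*<H$, so that $G_k(t^*)\geq2S$ for some $k$. Let $s=(t^*-h_0)^+$. On subintervals of $[s,t^*]$ the left-hand side of~\eqref{growth} is $o(S)$, because $h_0\sigma\log^2N=o(S)$. So $\overline W$ increases by less than $S/8$ on any such subinterval. By~\eqref{eqW}, $W_k$ decreases there by at most $o(S)$. Consequently $G_k\geq3S/2$ on the whole of $[s,t^*]$.

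As $G(0)=0$, this interval has length $h_0$. The function $g$ vanishes on at least a third of it. By~\eqref{lag} and~\eqref{eqW},
\[
W_k(t^*)-W_k(s)\geq\frac{\nu_kL\sigma h_0}{12}-o(S)=\frac{\nu_kS\log N}{12}-o(S).
\]
Since $G_k(s)<2S$, we obtain $G_k(t^*)<0$, a contradiction. Hence $t^*=H$.

\emph{Step 6. The averages.}
On $\Omega$, Relation~\eqref{track} gives $|x^+|\leq c_2m+I$. With~\eqref{Zmom}, this proves both assertions on $X^+$. If $t-nT\notin\mathcal X$, then $x_k(t)>0$ requires $Z_n+\zeta_n>2R\sigma/\eta$ on $\Omega$. This has probability at most $\eta$, which proves the bound $3\eta+o(1)$.

It remains to bound the idleness. Let $s_0=0$, and let $s_{i+1}$ be the first time after $s_i$ at which $|\mathcal M-\mathcal M(s_i)|\geq S/72$. By orthogonality of martingale increments, the number $n_H$ of these times in $(0,H]$ has mean $O(NH/S^2)$.

Cut $[0,H]$ at the successive instants at which $\overline W$ has gained $S/8$. By~\eqref{growth}, on $\Omega$ each complete piece either contains some $s_i$ or satisfies $|\nu|\int I\geq S/18$. On each piece $\overline W$ gains at most $S/8+O(1)$. Therefore
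\[
\E\left(\ind{\Omega}\overline W(H)^+\right)\leq c\left(S+S\,\E n_H+\int_0^H\E I\right)=O(\sigma H),
\]
where we used $N/S=\sigma$. Finally, on $\Omega$, Relation~\eqref{eqW} gives
\[
\nu_k\int_0^Hx_k^-\leq\overline W(H)+\delta_kH+|\mathcal M(H)|+o(S),
\]
and $\E|\mathcal M(H)|=O(\sqrt{NH})$. Outside $\Omega$ use $X_k^-\leq C_k$.
\end{proof}

The state $X^\circ$ can be reached by chance, with a probability that is only polynomially small.

\begin{proposition}\label{propstart}
Start from the empty system and admit jobs as a Poisson process with rate $N-N^{1/4}$. For large $N$,
\[
\P\left(X(N^3)=X^\circ\right)\geq2N^{-K}.
\]
Outside a negligible event, $|y(N^3)|\leq\sqrt N\log N$ and $\sup_{[0,N^3]}|X^+|\leq N^{4/5}$.
\end{proposition}
\begin{proof}
Put $\lambda_k=p_k(N-N^{1/4})$. The variable $Y_k(N^3)$ is Poisson with mean $\lambda_k/\mu_k+o(1)$, which gives the bound on $y$.

By the marking and displacement properties of Poisson processes, the $Q_k=X_k+C_k$ are independent birth and death processes. They start at $0$, with birth rate $\lambda_k(1-\exp(-\mu_kt))$ and death rate $d_i=\nu_k\min(i,C_k)$ in state $i$. Couple $Q_k$ below a stationary $M/M/C_k$ queue $Q'_k$ with arrival rate $\lambda_k$, generator $\mathcal L$ and distribution $\pi$.

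Above $C_k$, $\pi$ is geometric with ratio $\lambda_k/(\nu_kC_k)=1-(1+o(1))N^{-3/4}$. Below $C_k$,
\[
\frac{\pi(C_k-i)}{\pi(C_k)}=\left(\frac{\nu_kC_k}{\lambda_k}\right)^i\prod_{l<i}\left(1-\frac l{C_k}\right).
\]
These ratios have sum $O(\sqrt N)$, and they tend to $1$ for $i=o(\sqrt N)$. Since $-o(\sqrt N)\leq X^\circ_k\leq N^{2/3}$, we get $\pi(C_k+X^\circ_k)\sim N^{-3/4}$. The geometric tail also shows that the mean number of visits of $Q'_k$ above $C_k+N^{4/5}$ before time $N^3$ is negligible.

It remains to show that $\P(Q_k(N^3)\neq Q'_k(N^3))$ is negligible. Let $f(i)=(1+N^{-2})^i$, so that $\pi(f)\leq2$ for large $N$. A direct calculation gives
\[
\frac{\mathcal Lf(i+1)-\mathcal Lf(i)}{f(i+1)-f(i)}=\frac{\lambda_k}{N^2}-d_{i+1}+\frac{d_i}{1+N^{-2}}\leq-\frac1{N^2}.
\]
For $i<C_k$ the inequality follows from $d_{i+1}-d_i=\nu_k$, and for $i\geq C_k$ from $\nu_kC_k-\lambda_k\geq p_kN^{1/4}$. Thus $\mathcal Lf+f/N^2$ is non-increasing.

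Let $v(t)=\pi(f)-\E f(Q_k(t))\geq0$. The coupling and the identity $\pi(\mathcal Lf)=0$ give $\E\mathcal Lf(Q_k(t))\geq v(t)/N^2$. Hence
\[
v'(t)=-\E\mathcal Lf(Q_k(t))+\frac{\lambda_k\exp(-\mu_kt)}{N^2}\E f(Q_k(t))\leq-\frac{v(t)}{N^2}+\exp(-\mu_kt).
\]
It follows that $v(N^3)=O(\exp(-N))$. The increments of $f$ are at least $N^{-2}$, so the two queues differ at time $N^3$ with probability at most $N^2v(N^3)$.
\end{proof}

\section{Asymptotic Study of the Safety Margin}\label{sec:main}

\subsection{The Lower Bounds}

\begin{proposition}\label{proplow}
In each of the following cases, no sequence of feasible designs satisfies~\eqref{window}, whatever the sizes of the first level.
\begin{enumerate}
\item[(i)] $K=1$ and $NT^3\to0$.
\item[(ii)] Two of the rates $\mu_1,\dots,\mu_K$ are equal.
\item[(iii)] $K\geq2$, the rates are distinct and $(B+1)T^{K-1}=o(\sigma)$.
\item[(iv)] $K\geq2$, the rates are distinct and $NT^{6K-7}\to0$.
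\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that such a sequence exists. Use the window of Section~\ref{sec:window}, with $\tau=T^{K-1}$ in case (iv) and $\tau=T$ otherwise. All estimates are made on the event $\mathcal E$, where $x(t_i)=o_P(\sigma)$ and hence $\Gamma x=o_P(\sigma)$. In each case we find $\ell\neq0$ with $\Gamma\ell(M)=o_P(\sigma)$, which contradicts Proposition~\ref{propnoise}.

Write $\|f\|$ for the supremum of $|f|$ on $[t_0,t_2]$. We will use the following elementary bound: if $f-f_1$ is affine on $[s,t]$, then
\begin{equation}\label{interp}
\sup_{[s,t]}|f|\leq\max(|f(s)|,|f(t)|)+2\sup_{[s,t]}|f_1|.
\end{equation}
By~\eqref{eqx} and~\eqref{winest}, for $h\in\{\tau,T\}$ and uniformly on $[t_0,t_0+h]$,
\begin{equation}\label{xaff}
x(t)=x(t_0)+\mu y(t_0)(t-t_0)+M(t)-M(t_0)+O_P(Nh^2)+o_P(\sigma).
\end{equation}

\emph{Case (i).} Here $NT^2=o(\sigma)$. Applying $\Gamma$ to~\eqref{xaff} gives $\Gamma M=o_P(\sigma)$.

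\emph{Case (ii).} Say $\mu_1=\mu_2$, and let $\ell(v)=v_1-v_2$ and $V=\ell(x)$. By~\eqref{eqw} and~\eqref{winest}, a linear form of $w$ which vanishes on $\one$ varies by $O_P(\sigma)$ on $[t_0,t_0+T]$. Hence, by~\eqref{eqx},
\[
V(t)=\text{(affine function)}-\mu_1\int_{t_0}^tV+\ell(M(t)-M(t_0))+O_P(\sigma T).
\]
Relation~\eqref{interp} gives $\|V\|\leq O_P(\sigma)+cT\|V\|$, so $\|V\|=O_P(\sigma)$. The integral is then $O_P(\sigma T)$ on $[t_0,t_2]$, and $\Gamma\ell(M)=o_P(\sigma)$.

\emph{A reduction for distinct rates.} The same remark on $w$ applies to the $\omega_j$ with $j\geq2$. For these $j$, Equation~\eqref{eqV} gives, uniformly on $[t_0,t_0+T]$,
\begin{multline}\label{Vaff}
V_j(t)=V_j(t_0)+\omega_j(t_0)(t-t_0)+\int_{t_0}^t(V_{j-1}+a_jV_K)\\
+\ell_j(M(t)-M(t_0))+O_P(\sigma T).
\end{multline}
Let $J=\int_{t_0}^{t_2}|V_1|$. By~\eqref{interp},
\begin{align*}
\|V_2\|&\leq O_P(\sigma)+2J+cT\|V_K\|,\\
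\|V_j\|&\leq O_P(\sigma)+2T\|V_{j-1}\|+cT\|V_K\|,\qquad j\geq3.
\end{align*}
By induction, $\|V_j\|\leq O_P(\sigma)+cT^{j-2}J+cT\|V_K\|$. For $j=K$ the last term is absorbed by the left-hand side. Substituting back, we get
\begin{equation}\label{Vsup}
\|V_j\|\leq O_P(\sigma)+cT^{j-2}J,\qquad2\leq j\leq K.
\end{equation}
Applying $\Gamma$ to~\eqref{Vaff} with $j=K$ now gives $|\Gamma\ell_K(M)|\leq o_P(\sigma)+cT^{K-2}J$. It is therefore enough to prove that
\begin{equation}\label{goal}
J=o_P\left(\sigma T^{2-K}\right).
\end{equation}

\emph{Case (iii).} By~\eqref{winest}, $J=O_P((B+1)T)+o_P(\sigma T)$, and~\eqref{goal} holds.

\emph{Case (iv).} The assumption means exactly that $N\tau^3=o(\sigma)$. If $K=2$, then $\tau=T$. Relations~\eqref{xaff} and~\eqref{interp} give $\|x\|=O_P(NT^2+\sigma)$, hence $J=o_P(\sigma)$.

Let $K\geq3$, so that $\sqrt{N\tau}=o(\sigma)$. We first bound the drift $\omega_2(t_0)$ by means of the short window. On $[t_0,t_3]$, Relations~\eqref{xaff} and~\eqref{interp} give $\sup|x|=O_P(N\tau^2+\sigma)$. Thus $\int_{t_0}^{t_3}|x|=o_P(\sigma)$. Take $j=2$ and $t=t_3$ in~\eqref{Vaff}. All the terms other than $\omega_2(t_0)\tau\xi_3$ are $o_P(\sigma)$, so this one is as well. As $1/\xi_3$ is tight,
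\[
\omega_2(t_0)=o_P\left(\sigma T^{1-K}\right).
\]
Now take $j=2$ and $t=t_2$ in~\eqref{Vaff}. With~\eqref{Vsup}, we obtain
\[
\int_{t_0}^{t_2}V_1\leq o_P\left(\sigma T^{2-K}\right)+O_P(\sigma)+cTJ.
\]
Finally we use the fact that idleness is small. The first coordinate of the expansion of $x$ shows that $V_1^-\leq c\,(x_1^-+|V_2|+\dots+|V_K|)$. By~\eqref{winest} and~\eqref{Vsup},
\[
\int_{t_0}^{t_2}V_1^-\leq O_P(\sigma T)+cTJ.
\]
Since $|V_1|=V_1+2V_1^-$ and $T^{2-K}\to\infty$, we get $J\leq o_P(\sigma T^{2-K})+cTJ$. This gives~\eqref{goal}.
\end{proof}

\begin{corollary}\label{cor}
If $K\geq2$, there is $c>0$ such that, for large $N$, every feasible design satisfies $\Delta+B\geq c\sqrt N$.
\end{corollary}
\begin{proof}
Otherwise $\Delta+B=o(\sqrt N)$ along a sequence. Choose $\sigma=o(\sqrt N)$ with $\Delta+B+1=o(\sigma)$, and set $T=\sigma^2/N$. This contradicts case (ii) or (iii) of Proposition~\ref{proplow}.
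\end{proof}

\subsection{The Upper Bounds}

\begin{proposition}\label{propup}
Assume~\eqref{kappa}. For large $N$, there are feasible designs with $\Delta=O(\sqrt N)$. If $\mu_1,\dots,\mu_K$ are distinct and $\gamma_K\leq\gamma<1/2$, there are feasible designs with $\Delta=O(N^\gamma)$ and $B=O(m+\sigma)$, in the notation of~\eqref{scales}.
\end{proposition}
\begin{proof}
We begin with the second assertion. Take $C_k=\lceil p_kN/\nu_k\rceil$. The policy repeats independent rounds, each starting from the empty system and made of three phases.
\begin{enumerate}
\item Admit jobs at rate $N-N^{1/4}$ during a time $N^3$.
\item If $X=X^\circ$ at that instant, apply the policy of Proposition~\ref{propfeed} during a time $H=N^{K+5}$.
\item Admit no job until the system is empty.
\end{enumerate}
An admission which finds no free first-level server is skipped. The third phase has mean duration $O(N)$. Indeed, $O(N)$ services remain, and at least one is in progress as long as the system is not empty.

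Until an admission is skipped, the system coincides with that of Section~\ref{sec:unl}. In the latter, the jobs in service at level 1 are dominated by an infinite-server queue with load $(1+\rho)\bar sN$, and $(1+\rho)\bar s<\kappa$. By Propositions~\ref{propfeed} and~\ref{propstart}, at most $KN^{4/5}$ jobs are blocked during the first two phases, outside a negligible event. By (T3), the event that an admission is skipped during a round is therefore negligible.

The second phase thus takes place with a probability $p_*\geq N^{-K}$, and a round has mean duration $p_*H+O(N^3)$. In the actual system $|X|=O(N)$. So the first and third phases and the negligible events contribute $O(N^4)=o(p_*H)$ to the mean integral of $|X|$ over a round. The renewal-reward theorem and Proposition~\ref{propfeed} give
\[
\beta_k\leq3\eta+o(1)\leq\eps,\qquad\av(X_k^-)=O(\sigma),\qquad B=O(m+\sigma).
\]
By~\eqref{flow}, the throughput is at least $N-cN^\gamma$.

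Now carry out this construction with $N'=N+\lceil2cN^\gamma\rceil$ in place of $N$, keeping the same first level. This is possible since $C_0/N'\to\kappa$. For large $N$ the throughput is at least $N$, and the margin is $O(N^\gamma)$.

For the first assertion take $C_k=\lceil p_kN/\nu_k+a\sqrt N\rceil$. Use rounds in which jobs are admitted at rate $N+1$ during a time $N^3$, after which the system is emptied. With an unlimited first level, each pool is dominated by a stationary $M/M/C_k$ queue. By~\cite{HW}, the probability that all the servers of this queue are busy converges to a limit which tends to $0$ as $a\to\infty$. Fix $a$ so that these limits are less than $\eps$.

The stationary queue length has a geometric tail of scale $\sqrt N$. As above, admissions are then skipped with negligible probability. The throughput is $(N+1)(1-O(N^{-2}))\geq N$, and the design is feasible.
\end{proof}

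\subsection{The Optimal Orders}
The two main results can now be stated.

\begin{theorem}[Minimal margin]\label{th1}
Assume~\eqref{kappa} and $0<\eps<1/K$. If $\mu_1,\dots,\mu_K$ are pairwise distinct, then
\[
\Delta^*(N)\asymp N^{1/3}\ \text{ for }K=1,\qquad
\Delta^*(N)\asymp N^{\frac{3K-4}{6K-7}}\ \text{ for }K\geq2.
\]
If two of these rates are equal, then $\Delta^*(N)\asymp\sqrt N$. The lower bounds remain valid for any number of first-level servers.
\end{theorem}
\begin{proof}
The upper bounds are given by Proposition~\ref{propup}. Let $\gamma$ be the exponent in the statement, and suppose that $\Delta=o(N^\gamma)$ along a sequence of feasible designs. Put $\sigma=\sqrt{(\Delta+1)N^\gamma}$ and $T=\sigma^2/N$. Then~\eqref{window} holds and $T=o(N^{2\gamma-1})$. In the three cases of the theorem, $2\gamma-1$ equals $-1/3$, $-1/(6K-7)$ and $0$. This contradicts cases (i), (iv) and (ii) of Proposition~\ref{proplow} respectively.
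\end{proof}

\begin{theorem}[Price of a small margin]\label{th2}
Assume~\eqref{kappa} and $0<\eps<1/K$. Let $K\geq2$, let $\mu_1,\dots,\mu_K$ be pairwise distinct, and let $\gamma_K\leq\gamma<1/2$. For every sufficiently large fixed $a$,
\[
\inf\left\{B:\text{ feasible designs with }\Delta\leq aN^\gamma\right\}\asymp N^{K-1-(2K-3)\gamma}.
\]
For the optimal exponent $\gamma=\gamma_K$, this order is $N^{(4K-5)/(6K-7)}$.
\end{theorem}
\begin{proof}
The upper bound follows from Proposition~\ref{propup}, since $\sigma=O(m)$. Suppose that $\Delta\leq aN^\gamma$ and $B=o(N^{K-1-(2K-3)\gamma})$ along a sequence of feasible designs. Take $\sigma=\lambda_NN^\gamma$ and $T=\sigma^2/N$, with $\lambda_N\to\infty$ slowly enough. Then~\eqref{window} holds and
\[
\frac{(B+1)T^{K-1}}{\sigma}=\frac{(B+1)\,\sigma^{2K-3}}{N^{K-1}}\longrightarrow0.
\]
This contradicts case (iii) of Proposition~\ref{proplow}.
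\end{proof}

\end{document}
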